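\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}#1\end{minipage}}\end{center}}

\title{\LARGE\bf Fourier PCA without Truncation:\\ A Short Proof for Underdetermined ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier PCA learns an $n\times m$ matrix $A$ from samples of $x=As+\eta$, where $s$ has independent non-Gaussian components and $\eta$ is Gaussian noise. Goyal, Vempala and Xiao proved that it runs in polynomial time, even for $m>n$, when a tensor power of the columns of $A$ is well conditioned. We give a short, self-contained proof of their theorem at full strength. The eigenvalue gaps, originally obtained by balancing the anti-concentration of a Taylor polynomial against its remainder, come directly from Rolle's theorem. The only perturbation theorems used are those of Weyl and Gershgorin. The proof includes the noisy case and allows larger Fourier frequencies, which improves the sample bound.
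\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) asks for a matrix $A$, given samples of $x=As$, where the coordinates of $s$ are independent and otherwise unknown. The problem is \emph{underdetermined} when $A$ has more columns than rows. For example, mix three sources of equal variance along three directions of the plane that are $60^\circ$ apart. The covariance of $x$ is a multiple of the identity, and no change of coordinates makes the columns orthogonal. The matrices $A_jA_j^T$, however, are linearly independent. The Fourier PCA algorithm of Goyal, Vempala and Xiao~\cite{GVX} uses this kind of independence. It evaluates the $d$th derivative of $\log\E e^{iu^Tx}$ at two random frequencies $u$ and diagonalizes the two resulting tensors simultaneously.

The main task in the analysis is to separate the eigenvalues. These are ratios of values of functions $g_j$, one for each source. In~\cite{GVX}, each $g_j$ is replaced by a Taylor polynomial, the polynomial is shown to be anti-concentrated using Chebyshev polynomials, and the frequencies are then shrunk until the Taylor remainder is smaller than the gap.

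In this paper we give a proof that (a) needs no polynomial approximation, (b) needs no $\sin\theta$ theorem for subspaces or eigenvectors, and (c) treats the noisy and noiseless models together. The starting point is that a large cumulant is a large derivative of $g_j$ at the origin. That derivative stays large on a fixed interval, and a function with a large derivative of any order spends little time near any one value. The interval does not depend on the gap we want, so there is nothing to balance.

We first review earlier work, including the origin of each tool, and then state the result.

\paragraph{ICA}
Yeredor~\cite{Yeredor} proposed using the Hessian of the log characteristic function away from the origin, and Comon and Rajih~\cite{CR} used higher derivatives for underdetermined mixtures. The first polynomial sample bound for the underdetermined problem is that of~\cite{GVX}. It has been applied to Gaussian mixtures~\cite{ABGRV}, and its version for square $A$ to heavy-tailed sources~\cite{AGNR}. For square $A$ and nonzero fourth cumulants, Vempala and Xiao~\cite{VX} obtain nearly linear sample complexity, again by Taylor truncation. We know of no proof of the general theorem other than the original one. The algorithm, and the division of the analysis into spacing, sampling and perturbation, are taken from~\cite{GVX}. So are the count of terms in Lemma~\ref{lem:log} and the idea of conditioning on one projection in Theorem~\ref{thm:spacing}.

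\paragraph{Robust tensor decomposition}
Simultaneous diagonalization goes back to Jennrich (see Harshman~\cite{Harshman}) and to Leurgans, Ross and Abel~\cite{LRA}. Its analysis in~\cite{GVX} uses canonical angles and the theorems of Wedin, Bauer--Fike and Eisenstat--Ipsen. Bhaskara et al.~\cite{BCMV} gave another analysis of this step; see also the accounts in~\cite{Moitra,Vij}. From that line of work we take the use of Gershgorin discs and the expansion of a perturbed eigenvector in the unperturbed eigenbasis. We handle the dimension reduction that precedes them by a residual bound and an exact change of basis.

\paragraph{Sublevel sets}
Lemma~\ref{lem:sublevel} is the sublevel set form of van der Corput's lemma, and its proof by interpolation is standard in harmonic analysis. See Carbery, Christ and Wright~\cite{CCW}, and Rogers~\cite{Rogers} for the sharp constant. We include the proof, which takes a few lines.

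\subsection{Results}

Here is a short form of the theorem. The full form is Theorem~\ref{thm:main}. We write $A^{\odot d/2}$ for the matrix with columns $A_j^{\otimes d/2}$.

\begin{theorem}\label{thm:short}
Let $x=As+\eta$, where $A\in\R^{n\times m}$ has unit columns, $n\le m$, and the centered sources $s_1,\dots,s_m$ and the noise $\eta\sim N(0,\Sigma)$ are independent. Let $d$ be even with $\beta=\sigma_m(A^{\odot d/2})>0$. Suppose that for each $j$ there is an order $d<k_j<k$ with
\[
|\cum_{k_j}(s_j)|\ge\Delta,\qquad \E|s_j|^{k_j+1}\le M_k,\qquad \E s_j^d\le M_d,\qquad \E s_j^{2d}\le M_{2d}.
\]
Put $\tau=\min\{1,(3/8)^k\Delta/(k!\,M_k)\}$. With probability at least $3/4$, Fourier PCA finds the columns of $A$ to accuracy $\eps$, up to sign and order, with time and samples
\[
\poly\big((km/\beta)^k,\ M_d^k,\ M_{2d},\ \norm{\Sigma}^k,\ 1/\Delta,\ 1/\eps,\ 1/\tau^k\big).
\]
\end{theorem}

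Section~\ref{sec:compare} checks that Theorem~\ref{thm:main} contains the main theorem of~\cite{GVX}, which is their Theorem~6.8, stated with noise as their Theorem~1.3. Every frequency scale allowed there is allowed here, with the same failure probability and the same rate $1/\eps^2$. Larger scales are allowed too. In~\cite{GVX} the scale has to shrink like $(\beta/m^2)^{k-d}$, so the exponent of $m/\beta$ in the sample bound is of order $k(k-d)$. Here it is of order $k$.

No result of~\cite{GVX} is used in the proof. As in that paper, we count arithmetic operations, and we treat the SVD and the eigendecomposition of a matrix with separated eigenvalues as exact polynomial-time primitives.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm of a tensor is $\norm{\cdot}_F$. It is multiplicative under $\otimes$ and bounds the operator norm of any flattening.

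\paragraph{Probability.}
Let $\phi_y(u)=\E e^{iu^Ty}$. If $\E\norm{y}^r\le R^r$, then $\phi_y$ is $C^r$, and by H\"older's inequality
\begin{equation}\label{eq:moments}
D^l\phi_y(u)=\E\big[(iy)^{\otimes l}e^{iu^Ty}\big],\qquad \norm{D^l\phi_y(u)}_F\le R^l\qquad(0\le l\le r).
\end{equation}
If $\E y=0$, then $|e^{it}-1-it|\le t^2/2$ gives
\begin{equation}\label{eq:nonzero}
|\phi_y(u)|\ge 3/4\qquad\text{whenever}\qquad \E(u^Ty)^2\le 1/2 .
\end{equation}
Near a point where $\phi_y\ne0$, the function $\psi_y=\log\phi_y$ is defined up to a constant, so its derivatives are unambiguous. For scalar $y$ the cumulants are given by $\psi_y^{(r)}(0)=i^r\cum_r(y)$. We abbreviate $\psi_{s_j}$ to $\psi_j$.

\paragraph{Matrices.}
Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We use two textbook facts~\cite{HJ}. \emph{Weyl's inequality} says that $|\sigma_l(X)-\sigma_l(X')|\le\norm{X-X'}$. \emph{Gershgorin's theorem} says that if the discs $\{z:|z-X_{jj}|\le\sum_{l\ne j}|X_{jl}|\}$ are pairwise disjoint, then each contains exactly one eigenvalue of $X$, counted with multiplicity.

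For complex unit vectors let
\[
\dist(a,b)=\min_{|\omega|=1}\norm{a-\omega b}=\sqrt{2-2|a^*b|}.
\]
This satisfies the triangle inequality, and for real $a,b$ the minimum is attained at $\omega=\pm1$.

\paragraph{Derivative tensors.}
Let $B=A^{\odot d/2}$. Its columns $B_j$ are unit vectors, so $\beta=\sigma_m(B)\le1$. By independence, $\psi_x(u)=\sum_j\psi_j(A_j^Tu)-\frac12u^T\Sigma u$. Let $T(u)$ be $D^d\psi_x(u)$, flattened to an $n^{d/2}\times n^{d/2}$ matrix, and let $g_j=\psi_j^{(d)}$. If $d>2$ or $\Sigma=0$, the chain rule gives, wherever $\phi_x(u)\neq 0$,
\begin{equation}\label{eq:structure}
T(u)=B\,\diag\big(g_j(A_j^Tu)\big)\,B^T .
\end{equation}
For $d=2$ with noise we follow~\cite{GVX} and subtract the value at the origin. That is, we set $T(u)=D^2\psi_x(u)-D^2\psi_x(0)$ and $g_j=\psi_j''-\psi_j''(0)$. Then \eqref{eq:structure} holds again. All the proofs below cover both definitions.

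\section{Algorithms}

We recall the algorithms of~\cite[Sections 5.1 and 6.1]{GVX}.

\subsection{Tensor decomposition}

The input is a pair of flattened tensors $\hat X,\hat Y$, close to $B\diag(\mu)B^T$ and $B\diag(\lambda)B^T$.

\algbox{{\bf Tensor Decomposition}$(\hat X,\hat Y)$
\begin{enumerate}
\item (Subspace) Let the columns of $W$ be the top $m$ left singular vectors of $\hat X$.
\item (Diagonalization) Find unit eigenvectors $p_1,\dots,p_m$ of $(W^*\hat XW)(W^*\hat YW)^{-1}$. Put $C_j=Wp_j$.
\item (Phase) Choose $|\omega|=1$ to maximize $\norm{\re(\omega C_j)}$, and output $\tilde B_j=\re(\omega C_j)/\norm{\re(\omega C_j)}$.
\item (Root) Reshape $\tilde B_j$ to an $n\times n^{d/2-1}$ matrix, and output its top left singular vector $\tilde A_j$.
\end{enumerate}}

The last step is our way of carrying out the rank-one approximation called for in~\cite{GVX}. It does not affect the vectors $\tilde B_j$, which are the subject of their Theorem~6.8.

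\subsection{Underdetermined ICA}

\algbox{{\bf Underdetermined ICA}$(\sigma)$
\begin{enumerate}
\item (Frequencies) Draw $u,v\sim N(0,\sigma^2I_n)$ and samples $x^1,\dots,x^N$, all independently.
\item (Derivative tensors) Define $\hat T$ in the same way as $T$, with $\hat\phi(w)=\frac1N\sum_{a=1}^N e^{iw^Tx^a}$ in place of $\phi_x$.
\item (Decomposition) Run {\bf Tensor Decomposition}$(\hat T(u),\hat T(v))$.
\end{enumerate}}

\section{Robust tensor decomposition}

\subsection{Diagonalization}

In the basis given by the columns of $W^*B$, the matrix formed by the algorithm is a small perturbation of a diagonal matrix. Its eigenvectors can then be read off coordinate by coordinate.

\begin{theorem}\label{thm:robust}
Let $X=B\diag(\mu)B^T$ and $Y=B\diag(\lambda)B^T$, where $B$ is real with $m$ unit columns, $\beta=\sigma_m(B)>0$ and $\mu,\lambda\in\C^m$. Let $0<\eps,\Omega\le1$, and suppose that:
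\begin{enumerate}
\item $0<\gamma\le|\mu_j|,|\lambda_j|\le U$ for all $j$.
\item $|\mu_j/\lambda_j-\mu_l/\lambda_l|\ge\Omega$ for all $j\ne l$.
\item $\norm{\hat X-X},\norm{\hat Y-Y}\le\delta:=\eps\beta^2\gamma^2\Omega/(100\sqrt m\,U)$.
\end{enumerate}
Then the matrix in the diagonalization step exists and has distinct eigenvalues, and after reordering $\dist(C_j,B_j)\le\eps$ for all $j$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{$P:=W^*B$ is invertible and $WP\approx B$.}
Since $X$ has rank $m$, we have $\norm{(I-WW^*)\hat X}=\sigma_{m+1}(\hat X)\le\delta$. Hence $(I-WW^*)X=(B-WP)\diag(\mu)B^T$ has norm at most $2\delta$. The matrix $\diag(\mu)B^T$ has a right inverse of norm at most $1/(\beta\gamma)$. Therefore
\[
\norm{B-WP}\le \frac{2\delta}{\beta\gamma}\le0.02\,\eps\beta,\qquad\text{and so}\qquad \sigma_m(P)=\sigma_m(WP)\ge\beta/2 .
\]

\textbf{Step 2.} \emph{Change of basis.}
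As $B$ is real, $B^TW=P^*$. We can therefore write
\[
W^*\hat XW=P(\diag(\mu)+E)P^*,\qquad W^*\hat YW=P(\diag(\lambda)+E')P^*,
\]
with $\norm E,\norm{E'}\le4\delta/\beta^2\le\gamma/2$. In particular $\diag(\lambda)+E'$ has an inverse of norm at most $2/\gamma$. With $\Lambda=\diag(\mu_j/\lambda_j)$ we get the identity
\[
(W^*\hat XW)(W^*\hat YW)^{-1}=P(\Lambda+F)P^{-1},\qquad F=(E-\Lambda E')(\diag(\lambda)+E')^{-1},
\]
where $\norm F\le(2U/\gamma)(4\delta/\beta^2)(2/\gamma)=0.16\,\eps\Omega/\sqrt m$.

\textbf{Step 3.} \emph{Eigenvectors.}
Each row of $F$ has $\ell_1$ norm at most $\sqrt m\norm F<\Omega/2$. So the Gershgorin discs of $\Lambda+F$ are disjoint, and for each $j$ there is a simple eigenvalue $z$ with $|z-\Lambda_{jj}|<\Omega/2$. Let $y$ be a unit eigenvector for $z$. For $l\ne j$ we have $(z-\Lambda_{ll})y_l=(Fy)_l$ and $|z-\Lambda_{ll}|\ge\Omega/2$. Thus
\[
\norm{y-y_je_j}\le2\norm F/\Omega\le0.32\,\eps/\sqrt m,\qquad |y_j|\ge0.68 .
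\]
The corresponding vector $C_j$ is a multiple of $WPy$. Since $\norm B\le\sqrt m$,
\[
\norm{WPy-y_jB_j}\le\norm{WP-B}+\norm B\,\norm{y-y_je_j}\le0.34\,\eps .
\]
Finally apply $\big\|a/\norm a-b/\norm b\big\|\le2\norm{a-b}/\norm b$ with $a=WPy$ and $b=y_jB_j$.
\end{proof}

\subsection{Phases and roots}

\begin{lemma}\label{lem:round}
If $B_j=A_j^{\otimes d/2}$ and $\dist(C_j,B_j)\le\eps/4$, then $\dist(\tilde B_j,B_j)\le\eps/2$ and $\dist(\tilde A_j,A_j)\le\eps$.
\end{lemma}

\begin{proof}
Moving a point to a nearest point of a set that contains $B_j$ at most doubles its distance from $B_j$. Each of the last two steps is such a move. For a real unit vector $b$ we have $|b^TC_j|=\max_{|\omega|=1}b^T\re(\omega C_j)$, and maximizing over $b$ first shows that $\tilde B_j$ is a real unit vector nearest to $C_j$. Next, if $(\tilde A_j,w)$ is the top singular pair of the reshaped $\tilde B_j$, then $\tilde A_j\otimes w$ is nearest to $\tilde B_j$ among products of two real unit vectors of these dimensions. So $\dist(\tilde A_j\otimes w,B_j)\le\eps$, and it remains to note that $|\tilde A_j^TA_j|\ge|(\tilde A_j\otimes w)^TB_j|$.
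\end{proof}

\section{Underdetermined ICA}\label{sec:ica}

Throughout this section $x=As+\eta$, where $A\in\R^{n\times m}$ has unit columns, $n\le m$, and $s_1,\dots,s_m$ and $\eta\sim N(0,\Sigma)$ are independent. The case $\Sigma=0$ is allowed. We assume the following.
\begin{enumerate}
\item[(H1)] $d\ge2$ is even, $B=A^{\odot d/2}$, and $\beta=\sigma_m(B)>0$.
\item[(H2)] There are integers $d<k_j<k$ with $|\cum_{k_j}(s_j)|\ge\Delta>0$ for each $j$. In particular $k\ge4$.
\item[(H3)] $\E s_j=0$, \ $\E s_j^2\le M_2$, \ $\E s_j^d\le M_d$, \ $\E s_j^{2d}\le M_{2d}$ \ and \ $\E|s_j|^{k_j+1}\le M_k$.
\item[(H4)] $0<q<1$, \ $0<\sigma\le1$, and
\[
\sigma\sqrt{2\ln(1/q)}\ \le\ \rho:=\min\left\{\Big(\frac38\Big)^k\frac{\Delta}{k!\,M_k},\ \frac1{\sqrt{2mM_2+2\tr\Sigma}}\right\}.
\]
\end{enumerate}
We set
\[
J=[-\rho,\rho],\qquad K=6^dd!,\qquad U=KM_d,\qquad h=\sigma\beta q/k^2,\qquad \gamma=\Delta h^k/2 .
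\]

\subsection{Derivatives of the logarithm}

One lemma supplies both the smoothness of the $g_j$ and the stability of the estimator.

\begin{lemma}\label{lem:log}
Let $f,\hat f$ be complex-valued and $C^r$ near a point $u$, where $r\ge1$. Suppose that at $u$ we have $|f|\ge3/4$ and $\norm{D^lf}_F\le R^l$ for $0\le l\le r$. Then the following hold at $u$.
\begin{enumerate}
\item[(a)] $\norm{D^r\log f}_F\le\frac12(8/3)^r\,r!\,R^r$.
\item[(b)] If $\theta\le1/4$ and $\norm{D^l\hat f-D^lf}_F\le\theta R^l$ for $0\le l\le r$, then $\norm{D^r\log\hat f-D^r\log f}_F\le6^r\,r!\,\theta R^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q_l=D^lf/f$. Then $D\log f=Q_1$ and $DQ_l=Q_{l+1}-Q_l\otimes Q_1$. So differentiating a product of $p$ such factors gives $2p$ products. By induction, $D^r\log f$ is a sum of at most $2^{r-1}(r-1)!$ terms, each of which is, up to the order of its indices,
\[
\pm\,Q_{l_1}\otimes\dots\otimes Q_{l_p},\qquad l_1,\dots,l_p\ge1,\qquad l_1+\dots+l_p=r .
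\]
Part (a) follows from $\norm{Q_l}_F\le\frac43R^l$. For (b), put $\hat Q_l=D^l\hat f/\hat f$. Since $|\hat f|\ge1/2$,
\[
\norm{\hat Q_l-Q_l}_F=\norm{D^l\hat f-D^lf-(\hat f-f)Q_l}_F\,/\,|\hat f|\le5\theta R^l .
\]
Thus $Q_l$ and $\hat Q_l$ both have norm at most $3R^l$. Replacing the factors one at a time changes each term by at most $5r\,3^{r-1}\theta R^r$. Summing over the terms gives (b).
\end{proof}

\subsection{Anti-concentration}

\begin{lemma}[Sublevel sets]\label{lem:sublevel}
Let $f$ be a real $C^r$ function on an interval, with $r\ge1$ and $f^{(r)}\ge\alpha>0$ throughout. For every $h>0$, the set where $|f|<\alpha h^r$ has measure at most $4rh$.
\end{lemma}

\begin{proof}
Otherwise we can choose $r+1$ points of the set at mutual distance at least $2h$, since each choice rules out measure at most $4h$. Call them $t_0<\dots<t_r$, and let $p$ be the polynomial of degree at most $r$ that agrees with $f$ at these points. By Rolle's theorem $f^{(r)}(\xi)=p^{(r)}(\xi)$ for some $\xi$. Lagrange's formula and $|t_a-t_b|\ge2h|a-b|$ now give the contradiction
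\[
f^{(r)}(\xi)=r!\sum_{a=0}^r\frac{f(t_a)}{\prod_{b\ne a}(t_a-t_b)}
<r!\sum_{a=0}^r\frac{\alpha h^r}{(2h)^r\,a!\,(r-a)!}=\alpha .\qedhere
\]
\end{proof}

We apply this to $g_j$ itself. This is the only place where the cumulant assumption is used.

\begin{lemma}\label{lem:anti}
Each $g_j$ is defined on $J$ and satisfies $|g_j|\le U$ there. If $t$ is Gaussian, with any mean and with variance at least $\sigma^2\beta^2/k$, then for every $z\in\C$
\[
\Pr\big(t\in J\text{ and }|g_j(t)-z|<\gamma\big)\le q .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:nonzero}, $|\phi_{s_j}|\ge3/4$ on $J$. So \eqref{eq:moments} and Lemma~\ref{lem:log}(a) give, on $J$,
\[
|\psi_j^{(d)}|\le U/2,\qquad |\psi_j^{(k_j+1)}|\le\tfrac12(8/3)^kk!\,M_k\le\Delta/(2\rho).
\]
The first bound shows that $|g_j|\le U$. By the second, $\psi_j^{(k_j)}$ stays within $\Delta/2$ of its value at $0$, which has modulus at least $\Delta$. Choose $|\omega|=1$ with $\omega\psi_j^{(k_j)}(0)>0$, and let $r=k_j-d\ge1$. Then $f=\re(\omega(g_j-z))$ satisfies $f^{(r)}\ge\Delta/2$ on $J$. Since $\gamma\le\Delta h^r/2$, Lemma~\ref{lem:sublevel} shows that the event confines $t$ to a set of measure at most $4kh$. The density of $t$ is at most $\sqrt{k/(2\pi)}/(\sigma\beta)$, so the probability is at most $4q/\sqrt{2\pi k}\le q$.
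\end{proof}

\subsection{Eigenvalue spacings}

\begin{theorem}\label{thm:spacing}
Let $u,v\sim N(0,\sigma^2I_n)$ be independent. With probability at least $1-11m^2q$, we have $|\phi_x(u)|,|\phi_x(v)|\ge3/4$, and the numbers $\mu_j=g_j(A_j^Tu)$ and $\lambda_j=g_j(A_j^Tv)$ satisfy
\[
\gamma\le|\mu_j|,|\lambda_j|\le U\quad\text{for all }j,\qquad
\left|\frac{\mu_j}{\lambda_j}-\frac{\mu_l}{\lambda_l}\right|\ge\frac\gamma U\quad\text{for all }j\ne l .
\]
\end{theorem}

\begin{proof}
Let $a$ range over the columns of $A$ and an orthonormal eigenbasis of $\Sigma$, at most $2m$ unit vectors in all. Let $G$ be the event that every $a^Tu$ and every $a^Tv$ lies in $J$. Each of these conditions fails with probability at most $2e^{-\rho^2/(2\sigma^2)}\le2q$, so $G$ fails with probability at most $8mq$. On $G$,
\[
\E_x(u^Tx)^2=\sum_j(A_j^Tu)^2\,\E s_j^2+u^T\Sigma u\le\rho^2(mM_2+\tr\Sigma)\le1/2 .
\]
So $|\phi_x(u)|\ge3/4$ by \eqref{eq:nonzero}, and likewise for $v$. By Lemma~\ref{lem:anti}, the upper bounds on $|\mu_j|,|\lambda_j|$ hold on $G$, and the lower bounds hold on $G$ outside an event of probability $2mq$.

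Now fix $j\ne l$ and put $b=A_j^TA_l$. Then $B_j^TB_l=b^{d/2}$, and so
\[
\beta^2\le\norm{B_j-b^{d/2}B_l}^2=1-b^d\le k(1-b^2).
\]
Condition on values of $v$ and $A_l^Tu$ with $A_j^Tv,A_l^Tv,A_l^Tu\in J$ and $\lambda_l\ne0$; all other values have been excluded already. This fixes $z=\lambda_j\mu_l/\lambda_l$, while $A_j^Tu$ is still Gaussian, with variance $\sigma^2(1-b^2)\ge\sigma^2\beta^2/k$. By Lemma~\ref{lem:anti}, on $G$ and outside a further event of probability $q$,
\[
\left|\frac{\mu_j}{\lambda_j}-\frac{\mu_l}{\lambda_l}\right|=\frac{|\mu_j-z|}{|\lambda_j|}\ge\frac\gamma U .
\]
The total failure probability is at most $(8m+2m+m^2)q\le11m^2q$.
\end{proof}

\subsection{Sample complexity}

We estimate whole tensors in Frobenius norm. This uses only a bound on $\E\norm x^{2d}$, so the noise needs no separate argument. Write $\eta$ in an eigenbasis of $\Sigma$, and recall that a standard Gaussian has $2d$th moment at most $(2d)^d$. Minkowski's inequality gives
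\[
\E\norm x^{2d}\le R^{2d},\qquad R:=mM_{2d}^{1/(2d)}+m\sqrt{2d\norm\Sigma}.
\]

\begin{lemma}\label{lem:sample}
Fix $u$ with $|\phi_x(u)|\ge3/4$, and let $0<\theta\le1/4$. If $N\ge(d+1)/(q\theta^2)$, then $\norm{\hat T(u)-T(u)}\le2K\theta R^d$ with probability at least $1-2q$.
\end{lemma}

\begin{proof}
For $0\le l\le d$, the tensor $D^l\hat\phi(u)$ is an average of $N$ independent copies of $(ix)^{\otimes l}e^{iu^Tx}$. Hence
\[
\E\norm{D^l\hat\phi(u)-D^l\phi_x(u)}_F^2\le\E\norm x^{2l}/N\le R^{2l}/N .
\]
By Chebyshev's inequality, the hypotheses of Lemma~\ref{lem:log}(b) with $r=d$ fail with probability at most $(d+1)/(N\theta^2)\le q$. When they hold, the error in $D^d\psi_x(u)$ is at most $K\theta R^d$. If the value at the origin is subtracted, the same bound applies there, which accounts for the two factors of $2$.
\end{proof}

\subsection{Main theorem and proof}

\begin{theorem}[Underdetermined ICA]\label{thm:main}
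There is an absolute constant $c$ with the following property. Assume {\rm(H1)--(H4)}, let $0<\eps\le1$, and run {\bf Underdetermined ICA}$(\sigma)$ with
\begin{equation}\label{eq:N}
N\ \ge\ \left(\frac{km}{\sigma q\beta}\right)^{ck}\frac{M_d^4\,\big(M_{2d}+\norm\Sigma^d\big)}{\Delta^6\eps^2}
\end{equation}
samples. With probability at least $1-20m^2q$, there are a permutation $\pi$ and signs $\alpha_j,\alpha_j'\in\{-1,1\}$ such that for all $j$
\[
\norm{B_j-\alpha_j\tilde B_{\pi(j)}}\le\eps\qquad\text{and}\qquad\norm{A_j-\alpha_j'\tilde A_{\pi(j)}}\le\eps .
\]
The running time is $\poly(N)$.
\end{theorem}

\begin{proof}
By Cauchy--Schwarz we may assume $M_d\le\sqrt{M_{2d}}$, so that $KR^d\ge m^dU$. Fix $u,v$ satisfying the conclusion of Theorem~\ref{thm:spacing}. By \eqref{eq:structure}, the matrices $X=T(u)$ and $Y=T(v)$ meet the first two conditions of Theorem~\ref{thm:robust} with $\Omega=\gamma/U\le1$. For accuracy $\eps/4$, the third condition asks for errors of at most
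\[
\delta=\frac{\eps\beta^2\gamma^3}{400\sqrt m\,U^2}.
\]
Put $\theta=\delta/(2KR^d)$, and note that $\theta\le\eps\beta^2\Omega^3/(800\,m^d)\le1/4$. By Lemma~\ref{lem:sample}, the third condition holds with probability at least $1-4q$ once $N$ is at least
\[
N_0=\frac{d+1}{q\theta^2}=\frac{800^2\,(d+1)\,m\,K^6M_d^4R^{2d}}{q\,\beta^4\gamma^6\eps^2}.
\]
Here $K\le(6k)^k$, \ $R^{2d}\le(8km^2)^k(M_{2d}+\norm\Sigma^d)$ and $\gamma=\frac\Delta2(\sigma\beta q/k^2)^k$. So for a large absolute $c$, \eqref{eq:N} gives $N\ge KN_0$. Theorem~\ref{thm:robust} and Lemma~\ref{lem:round} now yield both conclusions, with signs because all the vectors involved are real. The failure probability is at most $11m^2q+4q\le20m^2q$.

The matrices $\hat T(u),\hat T(v)$ have $n^d\le m^d$ entries, each computed from sample averages as a sum of at most $K$ terms. The quantities $K$, $m^d$, $1/\eps$, $1/\beta$ and $1/\Omega$ are all at most $KN_0\le N$. So the running time is $\poly(N)$.
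\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Take $q=1/(80m^2)$, $M_2=1+M_d$, and the largest $\sigma$ allowed by (H4), where any known upper bound on $\tr\Sigma$ may stand in for its value. Then $1/\sigma\le\poly(m,M_d,\norm\Sigma,1/\tau)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Comparison with the original statement}\label{sec:compare}

Theorem~6.8 of~\cite{GVX} assumes $\Sigma=0$, (H1)--(H3) and $\Delta\le M_d$. With $\ell=k-d\ge2$, it allows
\[
\sigma\le\min\left\{1,\ \ \Big(\frac38\Big)^k\frac{\Delta}{k!\,M_k}\,(\ell+1)\left(\frac{\beta q\sqrt{2\pi}}{2\ell\sqrt d\,\sqrt{2\ln(1/q)}}\right)^{\ell},\ \ \frac1{4m\sqrt{6M_2\ln(2/q)}}\right\}.
\]
Its conclusion is the bound on $\norm{B_j-\alpha_j\tilde B_{\pi(j)}}$, with probability $1-20m^2q$, for
\[
N\ge\left(\frac{km(M_d+2)}{\sigma q\beta}\right)^{ck}\frac{\kappa(B)^6M_{2d}}{\Delta^6\eps^2},
\]
where $\kappa(B)\ge1$ is the condition number. This inequality implies \eqref{eq:N}. The conclusion is empty unless $q<1/20$, and then $2\ln(1/q)\ge1$. Since $\sqrt{2\pi}\le2\sqrt d$ and $\ell+1\le\ell^\ell$, the second and third bounds on $\sigma$ imply the two bounds in (H4). So Theorem~\ref{thm:main} contains that theorem.

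The noisy version \cite[Theorem 1.3]{GVX} also assumes $\norm\Sigma^k\le M_k$. With $\Delta\le M_d$ this gives $\norm\Sigma^k\le M_d/\tau$, so the term $\norm\Sigma^k$ in Theorem~\ref{thm:short} is absorbed by the others.\footnote{That short statement prints the moment exponent as $k_j$. The full statement and the proof in~\cite{GVX} use $k_j+1$, as we do, and $k_j$ would not suffice. For even $r>2d$, let each source be standard Gaussian with probability $1-p$ and $\pm p^{-1/r}$ otherwise. As $p\to0$, the moments up to order $r$ stay bounded and $\cum_r\to1$, but the law tends to a Gaussian in total variation. So no bounded number of samples identifies even an orthogonal $A$.}

\section{Conclusion}

The proof suggests two questions. (1) We separate all pairs of eigenvalues at once, and this costs a factor $m^{O(k)}$ in the sample bound. For square $A$, Vempala and Xiao~\cite{VX} save a great deal by splitting at the largest gap and recursing. How much can be saved in this way when the vectors $B_j$ are far from orthogonal? (2) Apart from the choice of $\rho$, the moment of order $k_j+1$ is never used, and it serves there only to keep $\psi_j^{(k_j)}$ close to its value at the origin. What is the weakest quantitative form of non-Gaussianity under which Fourier PCA needs only polynomially many samples?

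\end{document}
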